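# Sequential Bayesian Quadrature Can Be as Slow as Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Bayesian quadrature (SBQ) summarizes a probability distribution by repeatedly selecting the point that most reduces the posterior variance of an integral. With smooth kernels, it converges very quickly in experiments. However, for general distributions, the best known guarantee is the Monte Carlo rate $n^{-1/2}$, and it has been open whether smoothness improves it. In this paper, we determine the worst-case convergence exponent of SBQ when the points are selected from the support of the distribution. We first show that, for a broad class of smooth kernels in dimension $d\ge3$, the worst-case error is $\Omega(1/n)$ for probability measures and $\Theta(n^{-1/2})$ for signed measures. The rate $1/n$ is exact for all sufficiently smooth Matérn kernels. Then, we show that, for the Gaussian kernel in dimension $d\ge6$, the worst-case error over probability measures on the unit ball is $n^{-1/2-o(1)}$. On the same instances, orthogonal matching pursuit converges faster than any power of $n$.

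## 1 Introduction

Many learning tasks require replacing a distribution with a few weighted points. In Bayesian inference, these are the points at which an expensive integrand is evaluated [13]. In data summarization and model interpretation, they are representative examples from a data set [11]. Sequential Bayesian quadrature (SBQ) chooses them greedily: at each step, it adds the point that gives the smallest error once all weights have been refitted. The same rule is known as forward regression, as orthogonal least squares [3], and as the $f/P$-greedy algorithm [17].

Huszár and Duvenaud [8] observed that SBQ with a Gaussian kernel converges faster than $1/n$ in experiments, and they left its rate open. Standard arguments give $n^{-1/2}$ for every bounded kernel. One would expect much more from a smooth kernel. Orthogonal matching pursuit attains $n^{-s/d}$ for Sobolev kernels of order $s$, and beats every power of $n$ for the Gaussian kernel, uniformly over all distributions on a ball [16]. Moreover, from any given set of points, one step of SBQ is at least as good as one step of orthogonal matching pursuit.

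We show that this expectation is false. We consider distributions on the unit ball of $\mathbb R^d$, let SBQ select points from their support, and obtain the following results:

I. For a class of kernels that includes the Gaussian and smooth Matérn kernels, and $d\ge3$, the worst-case error after $n$ steps is at least $c/n$. Any given rate faster than $1/n$ already fails for one fixed distribution (Theorem 5).

II. For the same kernels and signed measures, the classical rate $n^{-1/2}$ is exact (Theorem 5). Hence, the entropy bounds known for orthogonal matching pursuit do not extend to forward regression.

III. For Matérn kernels of order $s>\max\{d,d/2+2\}$, with $d\ge3$, the worst-case error is $\Theta(1/n)$ (Theorem 6). The optimal rate is $n^{-s/d}$.

IV. For the Gaussian kernel and $d\ge6$, the worst-case error is at least $c_\delta n^{-1/2-\delta}$ for every $\delta>0$ (Theorem 8). This is our main result. Together with III, it shows that a smoother kernel can make SBQ slower.

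These are worst-case statements in exact arithmetic, and our instances contain points that are extremely close to each other. They do not determine the rate for a regular density when SBQ searches over a whole cube.

## 2 Related Work

The closest results are those of Karvonen and Santin [9]. They prove that SBQ attains the optimal rate $n^{-s/d}$ for Sobolev kernels if the measure is doubling and its support satisfies an interior cone condition. Our results show that such regularity assumptions cannot be dropped altogether.

For general measures, the rate $n^{-1/2}$ follows from the classical theory of greedy approximation [1, 6]. Versions for kernel quadrature appear in [14, 15], and Frank–Wolfe variants are studied in [2]. Wenzel et al. [17] analyze a scale of greedy kernel algorithms, and their bounds improve with smoothness throughout the scale except at the $f/P$-greedy endpoint. Khanna et al. [10] prove geometric rates for SBQ that depend on the conditioning of the instance. We are not aware of an earlier lower bound that separates the worst-case rate of SBQ from the optimal rate for a Gaussian or Matérn kernel in fixed dimension.

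Lower bounds for other greedy algorithms typically use a dictionary built for the purpose in an abstract Hilbert space [6, 12]. In our setting, the kernel and the dimension are fixed, and only the distribution can be chosen.

Finally, three of our ingredients have precedents. Pairs of features that are useful only jointly are known in regression as suppressor variables [4]. The passage from coalescing nodes to derivatives is classical in interpolation theory [5]. Testing a quadrature rule on sums of squares, as we do in Theorem 6, is a known way to bound integration errors from below [7].

## 3 Problem Formulation

In this section, we define the algorithm and its worst-case error, and we recall the known upper bound.

Let $k$ be a positive definite kernel on $\mathbb R^d$ with $k(x,x)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space and $\phi(x)=k(\cdot,x)$. Throughout, we assume that $k$ is *regular*, which means that:

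- the map $\phi$ is twice continuously differentiable;
- for any distinct points $x_1,\dots,x_m$, the vectors $\phi(x_i)$ and $\partial_l\phi(x_i)$, with $i\le m$ and $l\le d$, are linearly independent.

A stationary kernel is regular if its spectral density is positive and has a finite fourth moment. Indeed, $\phi(x)$ is then represented by $\omega\mapsto e^{\mathrm i\omega\cdot x}$, and distinct exponentials are independent over the polynomials. This covers the Gaussian kernel $e^{-|x-y|^2/2}$. It also covers the Matérn kernel of order $s>d/2+2$, whose spectral density is proportional to $(1+|\omega|^2)^{-s}$.

A finite signed measure $\nu$ defines the target $\mu=\mu_\nu=\int\phi\,d\nu$. For a finite set of nodes $X$, let $V_X$ be the span of $\phi(X)$ and let $Q_X$ be the orthogonal projection onto $V_X^\perp$. The residual and the error are
$$r_X=Q_X\mu,\qquad e(X)=\|r_X\|=\min_w\Big\|\mu-\sum_{x\in X}w_x\phi(x)\Big\|.$$
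Thus, $e(X)^2$ is a Schur complement of a Gram matrix. It is the posterior variance of $\int f\,d\nu$ given $f|_X$ when $f$ is a Gaussian process with covariance $k$.

Let $P_X(y)=\|Q_X\phi(y)\|$, which is the largest value of $f(y)$ over functions of unit norm that vanish on $X$. For $y\notin X$, define
$$u_X(y)=\frac{Q_X\phi(y)}{P_X(y)},\qquad a_X(y)=\langle\mu,u_X(y)\rangle=\frac{r_X(y)}{P_X(y)}.$$
We call $a_X(y)$ the *score* of $y$. It satisfies
$$r_{X\cup y}=r_X-a_X(y)u_X(y),\qquad e(X\cup y)^2=e(X)^2-a_X(y)^2.\tag{1}$$

Given a pool $\Omega$ of candidates, SBQ starts from $X=\emptyset$ and repeatedly adds a point of $\Omega\setminus X$ with the largest absolute score. We write $e_n$ for its error after $n$ steps, and set $e_n=0$ once the residual vanishes. Unless stated otherwise, $\Omega=\operatorname{supp}\nu$.

Let $E_n$ be the supremum of $e_n$ over all finitely supported probability measures on the closed unit ball $B$, and over all ways of breaking ties. Define $E_n^\pm$ in the same way for signed measures of total variation at most one. No ties occur in our lower bounds. The upper bounds also hold for infinite pools whenever the maximizers exist.

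**Proposition 1** (see [1, 6]). *If $\nu$ has total variation at most one and $\operatorname{supp}\nu\subseteq\Omega$, then $e_n\le(n+1)^{-1/2}$.*

*Proof.* Let $X$ consist of the first $n$ nodes. We have $e_n^2=\int r_X\,d\nu\le\max_y|a_X(y)|\int P_X\,d|\nu|$. By Eq. 1,
$$e_{n+1}^2\le e_n^2-\frac{e_n^4}{\big(\int P_X\,d|\nu|\big)^2}.\tag{2}$$
Since $P_X\le1$, this gives $e_{n+1}^{-2}\ge e_n^{-2}+1$, and $e_0\le1$. ∎

## 4 Lower Bounds for All Regular Kernels

In this section, we first show how to make SBQ take many steps that each achieve very little. Then, we construct measures whose useful nodes have even smaller scores, so that SBQ keeps postponing them. Finally, we prove a matching upper bound for Matérn kernels.

### 4.1 Prolonging a run

Let $\Omega$ be finite and $X_0\subseteq\Omega$. Consider distinct points $x_1,\dots,x_m\in\Omega\setminus X_0$, with $m\ge1$, and put $X_j=X_0\cup\{x_1,\dots,x_j\}$. We call this sequence a *strict run from $X_0$* for $(\Omega,\mu)$ if each $x_j$ has a nonzero score and is the unique maximizer of $|a_{X_{j-1}}|$ on $\Omega\setminus X_{j-1}$.

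Scores and errors are 1-Lipschitz in $\mu$, so a strict run survives small perturbations of the target. It also survives rescaling. We may therefore work with candidates of zero mass and give them a sufficiently small positive mass at the end.

The following lemma lets us add candidates without changing the steps already taken.

**Lemma 2.** *Let $x_1,\dots,x_m$ be a strict run for $(\Omega,\mu)$. There is a neighborhood $O$ of $x_m$ such that the run remains strict after adding to $\Omega$ finitely many points $y\in O\setminus X_m$ that satisfy $a_{X_m}(y)\,a_{X_{m-1}}(x_m)\le0$.*

*Proof.* At each step $j<m$, the point $x_m$ loses strictly to $x_j$. By continuity, so do all nearby points. At step $m$, we have
$$u_{X_{m-1}}(y)=\cos\vartheta\;u_{X_{m-1}}(x_m)+\sin\vartheta\;u_{X_m}(y),$$
where $\vartheta>0$ and $\vartheta\to0$ as $y\to x_m$. For $y$ close to $x_m$, the sign condition gives
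$$|a_{X_{m-1}}(y)|\le\max\big\{\cos\vartheta\,|a_{X_{m-1}}(x_m)|,\ \sin\vartheta\,\|\mu\|\big\}<|a_{X_{m-1}}(x_m)|.\qquad∎$$

A candidate next to the last node acts as a directional derivative. If two directions are available, we can tune its score to any small value.

**Lemma 3.** *Consider a strict run for $(\Omega,\mu)$ with final node set $X$, last node $x$ and residual $r=r_X$. Let $Z\ni x$ be a $C^1$ submanifold of dimension at least two that is disjoint from $\Omega\setminus X$. Assume that, for some $\kappa\in(0,1)$ and $\tau>0$:*

*(i) some tangent vector $\theta$ of $Z$ at $x$ satisfies $\langle r,\partial_\theta\phi(x)\rangle>\kappa\|r\|\,\|Q_X\partial_\theta\phi(x)\|$;*

*(ii) $|a_{X\cup S}(y)|\le\tau$ for all $y\in\Omega\setminus X$ and all finite $S\subset Z$.*

*If $6\tau\sqrt n\le\kappa\|r\|$, we can append $n$ points of $Z$, arbitrarily close to $x$, to both the pool and the run, so that the run remains strict and ends with error at least $\|r\|/2$.*

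*Proof.* By continuity, (i) holds at every point of $Z$ near $x$, with the same $r$ and $X$. We only use such points. We add them one at a time, each with an absolute score in $(2\tau,3\tau)$.

Let $X'$ be the current node set and $x'$ its last node. The updates in Eq. 1 are orthogonal, so
$$\|r-r_{X'}\|\le3\tau\sqrt n\le\kappa\|r\|/2.\tag{3}$$
Take $\theta$ as in (i) at the point $x'$, and let $D=Q_X\partial_\theta\phi(x')$. Then,
$$\langle r_{X'},Q_{X'}D\rangle=\langle r_{X'},D\rangle\ge\tfrac\kappa2\|r\|\|D\|\ge3\tau\|Q_{X'}D\|.$$

Let $W$ be the space of vectors $Q_{X'}\partial_\theta\phi(x')$ with $\theta$ tangent to $Z$ at $x'$. By regularity, $\dim W\ge2$, so its unit sphere is connected. Hence, $\langle r_{X'},\cdot\rangle$ takes every value in $[-3\tau,3\tau]$ on this sphere. Choose a unit vector $w=Q_{X'}\partial_\theta\phi(x')$ at which the value is $\pm5\tau/2$, with the sign opposite to the score with which $x'$ was selected.

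Let $y$ tend to $x'$ along a curve in $Z$ that leaves $x'$ with velocity $\theta$. Then, $u_{X'}(y)\to w$. For $y$ close enough to $x'$, Lemma 2 shows that adding $y$ does not affect the earlier steps, and (ii) shows that $y$ wins the next one. The bound on the final error follows from Eq. 3. ∎

### 4.2 Two atoms that SBQ postpones

Next, we build instances that satisfy the assumptions of Lemma 3. Their residual is generated by two atoms. Selecting both would remove it, but selecting one hardly helps.

**Proposition 4.** *Let $d\ge3$, let $X_0$ be finite, and let $O$ be an open ball disjoint from $X_0$. There is $c>0$ such that, for every $n\ge1$, some finitely supported probability measure $\nu$ on $O$ has a strict run of length $n$ from $X_0$, with pool $X_0\cup\operatorname{supp}\nu$, that ends with error at least $c/n$. For signed measures of total variation at most one, the same holds with error at least $c/\sqrt n$.*

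*Proof.* Let $z$ be the center of $O$ and $X=X_0\cup z$. Write $\psi_y=Q_X\phi(y)$ and $T\theta=Q_X\partial_\theta\phi(z)$. The map $T$ is injective, so we can fix $v,v'$ such that $Tv$ and $Tv'$ are orthonormal.

In both cases, we start with a measure on three candidates $z,p,q$ that has a nonzero weight at $q$. Let $r=r_X$, and let $G$ be the normalized component of $\psi_p$ orthogonal to $r$. Then, $G$ vanishes on $X$, and
$$\psi_y=G(y)\,G+r(y)\,r/\|r\|^2\qquad\text{for }y\in\{p,q\}.$$
If $G$ also vanishes on a finite set $S$, then $r'=r_{X\cup S}$ is orthogonal to $G$. Hence, $r'(y)=r(y)\|r'\|^2/\|r\|^2$. Since $P_{X\cup S}(y)\ge|G(y)|$, we obtain
$$|a_{X\cup S}(y)|\le|r(y)|/|G(y)|\qquad\text{for }y\in\{p,q\}.\tag{4}$$
We will apply Lemma 3 to the zero set $Z$ of $G$ near $z$. If $\langle G,Tv\rangle\ne0$, this is a hypersurface of dimension $d-1\ge2$, and it has at $z$ the tangent vector
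$$\theta=v'-\frac{\langle G,Tv'\rangle}{\langle G,Tv\rangle}\,v.$$

*Probability measures.* Choose $w\in\mathbb R^d$ so that the orthogonal projection of $R=Tw+\frac12Q_X\partial_v^2\phi(z)$ onto the range of $T$ equals $Tv'$. For small $\rho>0$, let
$$p=z+\rho v+\rho^2w,\qquad q=z-\rho v+\rho^2w,\qquad\nu=(\tfrac12+t)\delta_p+(\tfrac12-t)\delta_q.$$
By Taylor's theorem, $\psi_p$ and $\psi_q$ equal $\pm\rho Tv+\rho^2R+o(\rho^2)$. Since $R\perp Tv$, we can choose $t=o(\rho)$ so that $r\perp Tv$. It follows that
$$r=\rho^2R+o(\rho^2),\qquad G=Tv+o(1).$$
For $y\in\{p,q\}$, it also follows that $r(y)=O(\rho^4)$ and $|G(y)|=\rho+o(\rho)$.

The first step from $X_0$ selects $z$. Indeed, $e(X)=O(\rho^2)$, whereas
$$e(X_0\cup p)=(\tfrac12-t)\,\|Q_{X_0\cup p}(\phi(q)-\phi(p))\|=\rho+o(\rho),$$
and likewise for $q$. Since $\theta\to v'$, assumption (i) of Lemma 3 holds with $\kappa=1/(2\|R\|)$. By Eq. 4, assumption (ii) holds with $\tau=O(\rho^3)$. The lemma therefore applies if $\rho$ is a small constant times $n^{-1/2}$, and it gives an error of at least $\|r\|/2\ge c/n$.

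*Signed measures.* Let $p=z+\sigma v$ with $\sigma>0$ small. Choose $v''\in v'+\mathbb Rv$ so that $R=Q_X\partial_{v''}\phi(p)$ is orthogonal to $\psi_p$. Let
$$q=p+\rho v'',\qquad\nu=\delta_z+\delta_q-(1+t)\delta_p,$$
where $t$ is chosen so that $r\perp\psi_p$. Then, $G=\psi_p/\|\psi_p\|$. As $\sigma\to0$, we have $G\to Tv$, $R\to Tv'$ and $\theta\to v'$. Fix $\sigma$ so that $\langle G,Tv\rangle\ne0$ and $\langle R,T\theta\rangle>\frac12\|R\|\|T\theta\|$.

Now let $\rho\to0$. Then, $t=o(\rho)$ and $r=\rho R+o(\rho)$. Moreover, $r(p)=0$, $r(q)=\|r\|^2$ and $G(q)\to\|\psi_p\|$. The first step selects $z$, because $e(X)\to0$ while the two other choices leave an error that tends to $P_{X_0\cup p}(z)>0$. Lemma 3 applies with $\kappa=1/2$, $\tau=O(\rho^2)$ and $\rho$ a small constant times $n^{-1/2}$. It gives an error of at least $c/\sqrt n$.

In both cases, we finish by giving a small mass to the remaining candidates and normalizing. ∎

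Since Proposition 4 allows any initial node set, we can also apply it repeatedly within a single measure.

**Theorem 5.** *Let $k$ be regular and $d\ge3$. There is $c>0$ such that, for all $n\ge1$,*
$$E_n\ge c/n\qquad\text{and}\qquad c/\sqrt n\le E_n^\pm\le1/\sqrt n.$$
*Moreover, for every sequence $\varepsilon_n\to0$, there is a probability measure on $B$ for which $e_n\ge\varepsilon_n/n$ infinitely often, and a signed measure on $B$ of total variation one for which $e_n\ge\varepsilon_n/\sqrt n$ infinitely often.*

*Proof.* The first claim follows from Proposition 1 and Proposition 4 with $X_0=\emptyset$.

For the second claim, let $\alpha=1$ for probability measures and $\alpha=1/2$ for signed measures. We construct measures $\nu_i$ with finite supports $\Omega_i$, nested closed balls $K_i$ disjoint from $\Omega_i$, and tolerances $m_i>0$. They will have the following property: after any measure on $K_i$ of total variation at most $m_i$ is added to $\nu_i$, SBQ still begins by selecting all of $\Omega_i$, in a fixed order and without ties. We start with $\nu_0=0$, $K_0=B$ and $m_0=1$.

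Apply Proposition 4 with $X_0=\Omega_i$ and $O$ the interior of $K_i$. Call the resulting measure $\lambda$, and set $\nu_{i+1}=\nu_i+m_i\lambda/2$. The constant in the proposition does not depend on $n$. Hence, for large $n$, the error at step $N=|\Omega_i|+n$ is strictly larger than $\varepsilon_NN^{-\alpha}$.

For $Y\supseteq\Omega_i$ and distinct $y,y'\in\Omega_{i+1}\setminus Y$, both $a_Y(y)$ and $a_Y(y)^2-a_Y(y')^2$ are nonzero polynomials in the weights of $\lambda$, as the choice $\lambda=\delta_y$ shows. After a small perturbation of these weights, the run therefore continues strictly until it exhausts $\Omega_{i+1}$.

The final residual is zero, so the sign condition of Lemma 2 holds everywhere. Choose a closed ball $K_{i+1}\subset K_i\setminus\Omega_{i+1}$ inside the neighborhood given by that lemma. By compactness, its points lose every step by a uniform margin. A sufficiently small $m_{i+1}\le m_i/2$ then preserves both the run and the error bound at step $N$.

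The limit $\nu$ differs from each $\nu_i$ by a measure on $K_i$ of total variation at most $m_i$. It therefore satisfies all these error bounds, and normalizing it can only increase the errors. ∎

### 4.3 A matching upper bound

For probability measures, the denominator in Eq. 2 shrinks together with the error, provided that $P_X^2$ has a bounded norm.

**Theorem 6.** *Assume that the restriction of $\mathcal H$ to $B$ is the Sobolev space $H^s(B)$, with an equivalent norm, and that $s>d$. Then, $e_n\le C/n$ for every probability measure $\nu$ and every pool with $\operatorname{supp}\nu\subseteq\Omega\subseteq B$, where $C$ depends only on $k$. In particular, $E_n=\Theta(1/n)$ for Matérn kernels with $d\ge3$ and $s>\max\{d,d/2+2\}$.*

*Proof.* Let $X$ consist of the first $n$ nodes. Lemma 9 (see Appendix A) provides $f\in\mathcal H$ with $\|f\|\le C_0$ that vanishes on $X$ and satisfies $f\ge P_X^2$ on $B$. Hence,
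$$\Big(\int P_X\,d\nu\Big)^2\le\int f\,d\nu=\langle r_X,f\rangle\le C_0e_n.$$
Eq. 2 gives $e_{n+1}^2\le e_n^2(1-e_n/C_0)$, and so $1/e_{n+1}\ge1/e_n+1/(2C_0)$. The lower bound is Theorem 5. ∎

## 5 The Monte Carlo Rate for the Gaussian Kernel

In this section, $k(x,y)=e^{-|x-y|^2/2}$. The space $\mathcal H$ has the orthonormal basis $x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$. It is not closed under multiplication, and the argument of Theorem 6 breaks down. We first find nodes that integrate a probability measure very accurately although $P_X$ stays large at each of its atoms. Then, we force SBQ to select these nodes and to stall afterwards.

### 5.1 Accurate integration with inaccurate interpolation

We work in the plane, with coordinates $\xi=(\xi_1,\xi_2)$. Fix an integer $L\ge1$, and let $p_i=(s_i,\frac12)$ with $s_i=-\frac12+\frac i{2L}$ for $0\le i\le2L$. Let $A$ be the set of the $p_i$ with odd $i$. Let $K$ be the union of the closed discs of radius $1/(10L)$ around the $p_i$ with even $i$. For an integer $J$, set
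$$N=J^2,\qquad\epsilon=((J+L)!)^{-1/2},\qquad\gamma(t)=(t,\epsilon t^J).$$

**Lemma 7.** *There is $c_0>0$, depending only on $L$, with the following property. For every large $J$, there are a finitely supported probability measure $\pi$ on $K$ and a number $t_*>0$ such that, for all distinct $t_1,\dots,t_N\in(-t_*,t_*)$ and $Y_j=A\cup\{\gamma(t_1),\dots,\gamma(t_j)\}$:*

*(a) some $G\in\mathcal H$ of unit norm vanishes on $A$ and on $\gamma$, and satisfies $|G|\ge c_0$ on $K$;*

*(b) $|(Q_{Y_N}\mu_\pi)(p)|\le300J^{-L}$ for all $p\in\operatorname{supp}\pi$;*

*(c) for $1\le j<N$, the function $t\mapsto(Q_{Y_j}\mu_\pi)(\gamma(t))$ has a simple zero at $t_j$.*

*Proof.* For (a), normalize the function
$$e^{-|\xi|^2/2}\,(\xi_2-\epsilon\xi_1^J)\prod_{i\text{ odd}}(\xi_1-s_i).$$
Its norm is bounded independently of $J$, because $\epsilon\sqrt{(J+l)!}\le1$ for $l\le L$. For large $J$, it is bounded away from zero on $K$.

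Let $D_j\in\mathcal H$ be the $j$-th Taylor coefficient of $t\mapsto\phi(\gamma(t))$ at zero. Let $\bar Q_j$ be the projection onto the orthogonal complement of $V_A+\operatorname{span}\{D_0,\dots,D_{j-1}\}$. The $D_j$ are linearly independent, since the first $j$ of them annihilate $\xi_1^je^{-|\xi|^2/2}$ and $D_j$ does not. Each is a polynomial times $e^{-|\xi|^2/2}$, and $0\notin A$, so they remain independent together with $\phi(A)$.

Let $f=Fe^{-|\xi|^2/2}$ be a unit vector in the range of $\bar Q_N$. By Lemma 10 (see Appendix A), $F(\cdot,\frac12)$ is within $8J^{-L/2}$ of a polynomial of degree less than $2L$ on $[-\frac12,\frac12]$. The finite difference of order $2L$ annihilates this polynomial, and $F$ vanishes on $A$. Hence,
$$\Big|\sum_{i\text{ even}}\binom{2L}iF(p_i)\Big|\le2^{2L}\cdot8J^{-L/2}.$$
Consider the probability measure with weights proportional to $\binom{2L}ie^{|p_i|^2/2}$ on the $p_i$ with even $i$. Its normalizing constant is at least $2^{2L-1}$, so it satisfies $\|\bar Q_N\mu_\pi\|\le16J^{-L/2}$.

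Now let $\pi$ minimize $\|\bar Q_N\mu_\pi\|$ among all probability measures on these points. The first-order optimality conditions give
$$(\bar Q_N\mu_\pi)(p)=\|\bar Q_N\mu_\pi\|^2\le256J^{-L}\qquad\text{for }p\in\operatorname{supp}\pi.$$
Each $\bar Q_jD_j$ is a nonzero analytic function that vanishes at infinity, so it is not constant on any open set. By moving one atom of $\pi$ slightly, we can thus ensure that
$$|(\bar Q_N\mu_\pi)(p)|<300J^{-L}\ \text{ on }\operatorname{supp}\pi,\qquad\langle\bar Q_j\mu_\pi,D_j\rangle\ne0\ \text{ for }j<N.\tag{5}$$

As $t_*\to0$, the divided differences of $\phi\circ\gamma$ converge uniformly to the $D_j$. Therefore, $Q_{Y_j}\to\bar Q_j$ in norm, which proves (b). The function $g$ in (c) vanishes at $t_1,\dots,t_j$, so
$$g'(t_j)=g[t_1,\dots,t_j,t_j]\prod_{i<j}(t_j-t_i).$$
The divided difference on the right tends to $\langle\bar Q_j\mu_\pi,D_j\rangle$, which is nonzero by Eq. 5. This proves (c). ∎

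### 5.2 Forcing SBQ along the curve

On their own, the points $\gamma(t_j)$ have scores that are too small for SBQ to select them. We therefore give each of them a partner outside the plane. The two points then share a small gain, which is taken from an auxiliary pair of atoms. This leads to our main result.

**Theorem 8.** *Let $k$ be the Gaussian kernel and $d\ge6$. For every $\delta>0$, there is $c_\delta>0$ such that, for all $n\ge1$,*
$$c_\delta\,n^{-1/2-\delta}\le E_n\le n^{-1/2}.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, it suffices to take $d=6$. Fix $L\ge4/\delta$, let $J$ be large, and take $\pi$ from Lemma 7. Constants may depend on $L$, but not on $J$.

*Step 1: the target.* Write $x=(\xi,\zeta)\in\mathbb R^2\times\mathbb R^4$, and let $b_1,\dots,b_4$ be the coordinate directions of $\zeta$. We identify the plane with $\{\zeta=0\}$, and its Hilbert space with the subspace $\mathcal H_0$ of functions $f(\xi)e^{-|\zeta|^2/2}$. Set
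$$\rho=\frac1{100J},\qquad\eta=\rho^4,\qquad\sigma=J^{-L/2},$$
$$q_\pm=(0,\pm\rho b_1+\rho^2b_2),\qquad\tilde p=(p,\sigma b_4)\quad\text{for }p\in\operatorname{supp}\pi.$$
The target is $\mu=\mu_1+\eta\mu_2$, where
$$\mu_1=\tfrac12\big(\phi(q_+)+\phi(q_-)\big),\qquad\mu_2=\int\phi(\tilde p)\,d\pi(p).$$
We build a strict run from $A$. Initially, the pool consists of $A$, the origin, $q_\pm$ and the points $\tilde p$. All further candidates will lie within distance $1/10$ of the origin.

The first step selects the origin, with a positive score. Indeed, $\mu=\phi(0)+O(\rho^2)$, so $e(A\cup0)=O(\rho^2)$ while $e(A\cup\tilde p)$ is bounded away from zero. Moreover, $e(A\cup q_\pm)=\rho+o(\rho)$, as in Proposition 4.

*Step 2: the scores of the atoms.* Every node set $X$ below contains the origin, and all its points project to $A\cup\gamma$ in the plane. Lemma 7(a) then gives
$$P_X(\tilde p)\ge c_1:=c_0/2.\tag{6}$$

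Call $X$ *split* if it contains $(\xi,0)$ whenever it contains $(\xi,\zeta)$. The projection $\Pi_0$ onto $\mathcal H_0$ satisfies $\Pi_0\phi(\xi,\zeta)=e^{-|\zeta|^2/2}\phi(\xi,0)$. If $X$ is split and $Y$ is its set of planar nodes, it follows that $Q_X$ commutes with $\Pi_0$ and acts as $Q_Y$ on $\mathcal H_0$. Since $\Pi_0\mu_1$ is a multiple of $\phi(0)$, we have $Q_X\mu_1\perp\mathcal H_0$ and
$$\Pi_0r_X=\eta e^{-\sigma^2/2}Q_Y\mu_\pi.\tag{7}$$

Suppose that, in addition, $X\subset\{\zeta_4=0\}$. Then, $Q_X\mu_1$ is a combination of vectors $\phi(x)$ with $\zeta_4=0$. Its value at $\tilde p$ is thus $e^{-\sigma^2/2}$ times its value at $(p,0)$, which is zero. Hence,
$$|r_X(\tilde p)|\le\eta\quad\text{and}\quad|a_X(\tilde p)|\le\eta/c_1\qquad\text{for split }X\subset\{\zeta_4=0\}.\tag{8}$$
Eqs. 7 and 8 remain true if the weights of $q_\pm$ are changed.

Next, consider the basis functions $h=\zeta_2e^{-|x|^2/2}$ and $h'=\zeta_1^2e^{-|x|^2/2}/\sqrt2$. For any $X\subset\{\zeta_1=0\}$, split or not, expanding $\mu_1$ in the basis gives
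$$r_X=\rho^2\big(Q_Xh+h'/\sqrt2\big)+O(\rho^4).\tag{9}$$
The vector $\chi=\frac12(\phi(q_+)-\phi(q_-))$ has norm $\rho+o(\rho)$. It is odd in $\zeta_1$, and hence orthogonal to $V_X$, $\mu_1$ and $\mu_2$. Since $Q_X\phi(q_\pm)=Q_X\mu_1\pm\chi$, we obtain, uniformly over such $X$,
$$a_X(q_+)=a_X(q_-)=\big(\|Q_Xh\|^2+\tfrac12+o(1)\big)\rho^3\in[\rho^3/3,\,2\rho^3].\tag{10}$$

*Step 3: selecting the curve.* For $j=1,\dots,N$, we construct a strict run whose node set $X$ has the following properties:

- $X$ is split, lies in $\{\zeta_1=\zeta_4=0\}$, and has planar nodes $Y_j$;
- the last node is $x=(\gamma(t_j),0)$, and it was selected with a positive score;
- $\|Q_Xh\|^2\ge1-(j-1)(11\rho)^2$, which is at least $3/4$;
- the only unselected candidates are $q_\pm$ and the points $\tilde p$.

Step 1 gives the case $j=1$, with $t_1=0$. Since $\partial_{b_2}\phi(0)=h$, we may take $t_*$ so small that the unit vector $\partial_{b_2}\phi(x)$ is always within $1/10$ of $h$.

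Suppose that the properties hold for some $j<N$. The vectors $Q_X\partial_\theta\phi(x)$, with $\theta\in\operatorname{span}\{b_2,b_3\}$, form a two-dimensional space orthogonal to $\mathcal H_0$ and to $h'$. Moreover, $\langle h,Q_X\partial_{b_2}\phi(x)\rangle\ge\frac34-\frac1{10}$. This space therefore contains a unit vector $w=Q_X\partial_\theta\phi(x)$ with $\langle h,w\rangle=-10\rho$. By Eq. 9,
$$\langle r_X,w\rangle=-10\rho^3+O(\rho^4).$$

For $t_{j+1}$ close to $t_j$, define two new candidates,
$$y=(\gamma(t_{j+1}),0),\qquad y'=y+P_X(y)\,\theta.$$
Put $u=u_X(y)\in\mathcal H_0$, $X'=X\cup y'$ and $X''=X'\cup y$. By Eq. 7, $|a_X(y)|\le\eta$. By Lemma 7(c), we can let $t_{j+1}$ approach $t_j$ from the side on which $a_X(y)<0$. In this limit, with $J$ fixed, $Q_X\phi(y')=P_X(y)(u+w+o(1))$. Consequently,
$$u_X(y')=\frac{u+w}{\sqrt2}+o(1),\qquad u_{X'}(y)=\frac{u-w}{\sqrt2}+o(1).$$
For $t_{j+1}$ close enough to $t_j$, it follows that
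$$a_X(y')\le-7\rho^3,\qquad a_{X'}(y)\ge7\rho^3,\qquad\|Q_{X''}h\|^2\ge\|Q_Xh\|^2-(11\rho)^2.$$

Both new candidates tend to $x$ and have negative scores at $X$. By Lemma 2, they do not affect the earlier steps. At $X$, the point $y'$ beats $y$, and it beats the atoms by Eqs. 8 and 10.

At $X'$, the point $y$ beats $q_\pm$ by Eq. 10. To compare it with $\tilde p$, let $\beta=\langle u_{X'}(y),\phi(\tilde p)\rangle\in[-1,1]$. Since $X''$ is split, Eqs. 1, 6 and 8 give, for large $J$,
$$|a_{X'}(\tilde p)|=\frac{|r_{X''}(\tilde p)+\beta\,a_{X'}(y)|}{\sqrt{P_{X''}(\tilde p)^2+\beta^2}}\le\frac\eta{c_1}+\frac{a_{X'}(y)}{\sqrt{1+c_1^2}}<a_{X'}(y).$$
Thus, the run continues with $y'$ and then $y$, and $X''$ has the required properties.

*Step 4: selecting $q_\pm$.* Let $X$ be the node set for $j=N$. By Eqs. 8 and 10, both $q_\pm$ beat every $\tilde p$. We break their tie by moving a tiny mass from $q_-$ to $q_+$, which adds a small positive multiple of $\chi$ to $\mu$. The earlier steps remain strict, and $q_+$ is selected next.

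By Eqs. 1, 9 and 10, we have $e(X\cup q_+)^2\ge\rho^4/3$. On the other hand, $e(X\cup q_+\cup q_-)\le\eta$. Hence, $q_-$ now has an absolute score of at least $\rho^2/2$, and it is selected next by Eq. 8.

*Step 5: stalling.* Let $X$ now include $q_\pm$, so that $r=r_X=\eta Q_X\mu_2$. We apply Lemma 3 at $q_-$, with $Z=\{0\}\times\mathbb R^4$.

Integrating Lemma 7(b) against $\pi$ gives $\|Q_{Y_N}\mu_\pi\|^2\le300\sigma^2$. We also have $\|(I-\Pi_0)\phi(\tilde p)\|\le\sigma$, and hence $\|(I-\Pi_0)\mu_2\|\le\sigma$. Therefore, $\|r\|\le18\eta\sigma$. The unit vector $\partial_{b_4}\phi(q_-)$ is orthogonal to $V_X$, so
$$\langle r,\partial_{b_4}\phi(q_-)\rangle=\eta\sigma\int e^{-|\tilde p-q_-|^2/2}\,d\pi(p)\ge\eta\sigma/2.$$
Thus, $\|r\|\ge\eta\sigma/2$, and assumption (i) holds with $\kappa=1/40$.

For every finite $S\subset Z$, the set $X\cup S$ is split and has planar nodes $Y_N$. Bounding the contributions of $\mathcal H_0$ and $\mathcal H_0^\perp$ separately, with Eq. 7 and Lemma 7(b) for the first, we obtain
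$$|r_{X\cup S}(\tilde p)|\le300\eta\sigma^2+\eta\sigma^2.$$
By Eq. 6, assumption (ii) holds with $\tau=301\eta\sigma^2/c_1$. Hence, there is a constant $c_2>0$ such that, for any $n\le c_2\sigma^{-2}=c_2J^L$, the run can be prolonged by $n$ steps and end with error at least $\eta\sigma/4$.

*Step 6: starting from the empty set.* Write $A=\{z_1,\dots,z_L\}$, and replace $\mu$ by $\mu+\sum_iM_i\phi(z_i)$ with $M_i>0$. This does not change the run from $A$. All candidates outside $A$ lie in a compact set $K'$ that is disjoint from $A$ and independent of $J$.

Let $A_i=\{z_1,\dots,z_{i-1}\}$. By linear independence and compactness, there is $\lambda_i<1$ such that $|\langle u_{A_i}(y),u_{A_i}(z_i)\rangle|\le\lambda_i$ for all $y\in K'\cup\{z_{i+1},\dots,z_L\}$. Since $\|\mu\|\le2$, the point $z_i$ wins step $i$ provided that
$$(1-\lambda_i)\,P_{A_i}(z_i)\,M_i>2\Big(2+\sum_{l>i}M_l\Big).$$
We choose $M_L,\dots,M_1$ in this order, independently of $J$.

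Finally, we give a tiny mass to the remaining candidates and normalize, which changes the error by a constant factor. Given $n$, let $J$ be the smallest admissible integer with $c_2J^L\ge n$. Then, $J=O(n^{1/L})$. The run has at least $n$ steps and the error is nonincreasing, so
$$e_n\ge c\,\eta\sigma\ge c'J^{-4-L/2}\ge c_\delta\,n^{-1/2-4/L}\ge c_\delta\,n^{-1/2-\delta}.\qquad∎$$

These instances are easy to summarize. All but an arbitrarily small part of the mass lies on at most $2L+3$ points, a number that does not depend on $n$. The slow convergence is thus caused entirely by the selection rule.

## 6 Conclusions

We have determined the worst-case convergence exponent of sequential Bayesian quadrature for two standard families of kernels. It is $1/2$ for the Gaussian kernel in dimension at least six, and $1$ for sufficiently smooth Matérn kernels in dimension at least three. In both cases, the rule that is optimal at each single step is far slower than orthogonal matching pursuit.

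Several questions remain. For the Gaussian kernel in dimensions three to five, our results only place the exponent between $1/2$ and $1$, and our lower bounds do not cover dimensions one and two. We do not know whether the loss of $\delta$ in Theorem 8 is necessary, or whether one fixed distribution can exhibit that rate. Finally, it would be valuable to find conditions on the pool under which SBQ with a Gaussian kernel converges as fast as it does in experiments.

## A Auxiliary Lemmas

**Lemma 9.** *Under the assumptions of Theorem 6, there is $C_0$ such that, for every finite $X\subset B$, some $f\in\mathcal H$ with $\|f\|\le C_0$ vanishes on $X$ and satisfies $f\ge P_X^2$ on $B$.*

*Proof.* By the Sobolev extension theorem, $H^s(B)$ is the space of restrictions to $B$ of the periodic Sobolev space on $[-\pi,\pi]^d$, with an equivalent norm. The periodic space has the feature map $\tilde\phi(x)=(e^{\mathrm i\omega\cdot x}/w_\omega)_{\omega\in\mathbb Z^d}$, where $w_\omega=(1+|\omega|)^s$. Let $\tilde Q$ be the projection in $\ell^2(\mathbb Z^d)$ onto the orthogonal complement of $\tilde\phi(X)$, and let
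$$S(x)=\|\tilde Q\tilde\phi(x)\|^2=\sum_{\omega,\omega'}\frac{\tilde Q_{\omega'\omega}}{w_\omega w_{\omega'}}\,e^{\mathrm i(\omega-\omega')\cdot x}.$$
The series converges absolutely because $s>d$. The function $S$ vanishes on $X$. By the variational description of $P_X$ and the equivalence of norms, $P_X^2\le CS$ on $B$.

Since $w_{\omega-\omega'}\le2^s(w_\omega+w_{\omega'})$, the Fourier coefficients of $S$ satisfy
$$w_m|\hat S(m)|\le2^s\sum_\omega\frac{|\tilde Q_{\omega,\omega+m}|+|\tilde Q_{\omega-m,\omega}|}{w_\omega}.$$
Every row and column of a projection has norm at most one. By Minkowski's inequality, the periodic Sobolev norm of $S$ is thus at most $2^{s+1}\sum_\omega1/w_\omega$, independently of $X$. We take for $f$ the minimum-norm element of $\mathcal H$ that agrees with $CS$ on $B$. ∎

**Lemma 10.** *In the setting of Section 5.1, let $f=Fe^{-|\xi|^2/2}$ have unit norm, and assume that $F(\gamma(t))=O(t^N)$ as $t\to0$. If $J$ is large enough in terms of $L$, then $F(\cdot,\frac12)$ is within $8J^{-L/2}$ of a polynomial of degree less than $2L$, uniformly on $[-\frac12,\frac12]$.*

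*Proof.* Write $F=\sum F_{i,j}\,\xi_1^i\xi_2^j$, so that $|F_{i,j}|\le(i!\,j!)^{-1/2}$. Since $\sum_{i,j}2^{-i-j}=4$, it suffices to show that $|F_{i,j}|\le2J^{-L/2}$ whenever $i\ge2L$. If $i\ge J$ or $j\ge J$, this follows from $|F_{i,j}|\le(J!)^{-1/2}$.

Otherwise, $i+jJ<N$, so the coefficient of $t^{i+jJ}$ in $F(\gamma(t))$ vanishes. This gives
$$F_{i,j}=-\sum_{l=1}^j\epsilon^{-l}F_{i+lJ,\,j-l},\qquad\text{and hence}\qquad|F_{i,j}|\le\sum_{l\ge1}\left(\frac{((J+L)!)^l}{(i+lJ)!}\right)^{1/2}.$$
Since $i\ge2L$, the term with $l=1$ is at most $J^{-L/2}$. For $l\ge2$, we use
$$(J+L)!\le J!\,(2J)^L,\qquad\frac{(lJ)!}{(J!)^l}=\prod_{m=2}^l\binom{mJ}J\ge2^{lJ/2}.$$
The $l$-th term is therefore at most $\big((2J)^L2^{-J/2}\big)^{l/2}$. For large $J$, these terms sum to less than $J^{-L/2}$. ∎
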